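# Exact Constants for Identity Testing under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players holds one sample from an unknown $k$-ary distribution and sends $\ell$ bits to a referee, who must decide whether the distribution equals a given reference or is $\varepsilon$-far from it. Acharya, Canonne, and Tyagi found the required number of players up to constant factors. We find it up to a factor $1+o(1)$ as $\varepsilon\to0$ and $k\to\infty$, for every $\ell$ with private coins and for growing $\ell$ with public coins. In the latter case, sequential interaction does not improve even the leading constant. We then determine the limiting optimal error of uniformity testing under general constraints that are invariant under relabeling and may differ among players. This gives an exact form of the minimally contracting hashing principle.

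## I. Introduction

When data are collected through many low-bandwidth devices, the cost of a statistical test is the number of devices that must report. The order of this cost is now known for several basic tests. Order-optimal bounds, however, neither say how many devices to deploy nor rank protocols that have the same rate.

We consider $n$ players with independent samples from a distribution $p$ on $[k]$. Each sends $\ell$ bits to a referee, who tests $p=q$ against $d_{\rm TV}(p,q)>\varepsilon$ for a known $q$. The main theorem of Acharya, Canonne, and Tyagi [1] is that $O(k/(2^{\ell/2}\varepsilon^2))$ players suffice with shared randomness. This order is optimal [2], even with sequential interaction [4]. We ask:

> *What is the leading constant in the number of players, and how does it depend on shared randomness, on interaction, and on the constraint?*

Our first contribution answers this question for $\ell$-bit messages, with matching protocols and lower bounds. Our second shows that the answer is a case of a formula for general information constraints.

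### A. Main results

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and put
$$c_{\alpha,\beta}=\frac{z_\alpha+z_\beta}{2\sqrt2}.$$
Let $n^{\rm pri}$, $n^{\rm pub}$ and $n^{\rm int}$ be the least numbers of players with which private-coin, public-coin and sequentially interactive protocols achieve type I error at most $\alpha$ and type II error at most $\beta$, for the worst reference $q$. We always assume $2\le2^\ell\le k$.

**Theorem 1.** *As $\varepsilon\to0$ and $\ell\to\infty$, at arbitrary rates,*
$$n^{\rm pub}\sim n^{\rm int}\sim c_{\alpha,\beta}\,\frac{k}{2^{\ell/2}\varepsilon^2}.$$

For the error probabilities $\alpha=\beta=1/12$ used in [1], the constant is about $0.978$. The next result allows any message length, including one bit.

**Theorem 2.** *As $\varepsilon\to0$ and $k\to\infty$, at arbitrary rates,*
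$$n^{\rm pri}\sim c_{\alpha,\beta}\,\frac{k^{3/2}}{(2^\ell-1)\varepsilon^2}.$$

In both theorems the uniform reference is asymptotically the hardest.

Now suppose that player $i$ must use a channel from a family $\mathcal W_i$. Call a family *symmetric* if it is closed under permuting the input alphabet. Associate with a channel $W$ the $k\times k$ matrix
$$H(W)_{xx'}=\sum_y\frac{W(y|x)W(y|x')}{\sum_{x''}W(y|x'')}-\frac1k.$$
Let $\mathsf F$, $\mathsf T$ and $\mathsf S$ be the suprema, over $W_i\in\mathcal W_i$, of the Frobenius norm, trace and operator norm of $\sum_iH(W_i)$.

**Theorem 3.** *Let $\mathcal W_1,\dots,\mathcal W_n$ be symmetric, and let $\varepsilon\to0$ and $k\to\infty$. The optimal type II error of uniformity testing at level $\alpha$ is*
$$\Phi\Big(z_\alpha-\frac{2\sqrt2\,\varepsilon^2\,\mathsf T}{k^{3/2}}\Big)+o(1)$$
*with private coins. If $\mathsf S=o(\mathsf F)$, then with public coins it is*
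$$\Phi\Big(z_\alpha-\frac{2\sqrt2\,\varepsilon^2\,\mathsf F}{k}\Big)+o(1).$$

Two applications are unequal message lengths and local privacy.

**Corollary 4.** *If player $i$ may send $\ell_i\le\log k$ bits, Theorem 3 holds with $\mathsf S\le n$,*
$$\mathsf T=\sum_i(2^{\ell_i}-1),\qquad \mathsf F^2=\sum_{i,j}(2^{\ell_i\wedge\ell_j}-1).$$

**Corollary 5.** *For fixed $\rho>0$, as $\varepsilon\to0$ and $k\to\infty$, the sample complexity of private-coin uniformity testing under $\rho$-local differential privacy is asymptotic to $c_{\alpha,\beta}k^{3/2}/(\varepsilon^2\sinh^2(\rho/2))$.*

**Table I.** Number of players, in units of $(1+o(1))c_{\alpha,\beta}/\varepsilon^2$, under the hypotheses above.

| Constraint | Public-Coin | Private-Coin |
|---|---|---|
| $\ell$ bits (identity testing) | $k/2^{\ell/2}$ | $k^{3/2}/(2^\ell-1)$ |
| One symmetric family (uniformity testing) | $k/\sup_W\lVert H(W)\rVert_F$ | $k^{3/2}/\sup_W\operatorname{tr}H(W)$ |

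We do not determine the constants for fixed $\varepsilon$, or the public-coin constant for fixed $\ell$. Remark 2 shows that Theorem 1 fails without the hypothesis $\ell\to\infty$.

### B. Proof techniques

*Protocols.* The referee maps messages to vectors and thresholds the sum of their pairwise inner products. This statistic is asymptotically normal unless the alternative changes its mean or covariance substantially, and auxiliary tests detect both events. For general channels, a random relabeling retains the expected signal unless the perturbation is concentrated on few symbols. A small fraction of the players can detect such perturbations.

*Lower bounds.* A bound on a divergence does not determine the errors of a test, so we compare the likelihood ratio itself with that of a Gaussian shift. For private coins, this requires a bounded perturbation that adapts to the channels and loses no constant in total variation. For interactive protocols, we bound the quadratic variation of the log-likelihood ratio in probability.

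### C. Related prior work

Without constraints, sharp asymptotics for goodness of fit are classical [9]. For uniformity testing, Huang and Meyn [10] and Gupta and Price [11] obtained sharp error exponents, and Kipnis [12] obtained the Gaussian limit of the minimax risk. At $2^\ell=k$, our formulas recover that known constant.

Under constraints, the closest results are [1]–[4]. Acharya, Canonne, Han, Sun, and Tyagi [3] found the order of the sample complexity for every amount of shared randomness. Acharya, Canonne, Liu, Sun, and Tyagi [4] proved the interactive lower bound up to a constant. Our interactive proof refines their idea of controlling a posterior mean by mutual information.

Local privacy is treated in [5], several samples per player in [6], [7], and unequal message lengths for Gaussian mean testing in [8]. These works concern rates. We know of no earlier determination of the leading constant for $\ell$-bit identity testing with $2^\ell\ll k$.

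### D. Relation to chi-square contraction lower bounds

The lower bounds of [2] use the Frobenius and nuclear norms of $H(W)$ restricted to the directions $e_{2j-1}-e_{2j}$. The authors of [1] suggested that channels which contract chi-square distance the least should also give optimal protocols. They called this heuristic the minimally contracting hashing principle.

Theorem 3 proves it for uniformity testing in the stated regimes, with no loss in the constant. The players choose channels that nearly maximize the relevant norm, and only relabel their inputs. Symmetry cannot simply be dropped: a single fixed partition has $H\ne0$ but misses every perturbation within its cells.

### E. Organization

Sections II and III give the notation and the model, and Section IV gives the referee's test. Section V contains the $\ell$-bit protocols, Section VI the lower bounds, and Section VII the protocols for general constraints. Technical proofs are in the Appendix.

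## II. Notation and preliminaries

We write $L=2^\ell$, $u$ for the uniform distribution on $[k]$, and $\Pi=I-\mathbf 1\mathbf 1^\top/k$. The norm $\|\cdot\|$ is Euclidean, and $a^\pi$ is the vector $a$ permuted by $\pi$. The logarithm $\log$ is in base 2, while entropies are in nats. Alphabets and random seeds are finite. Let
$$\Psi_\alpha(\theta)=\Phi(z_\alpha-\theta),$$
which is the optimal type II error at level $\alpha$ for $N(0,1)$ against $N(\theta,1)$.

Asymptotic statements concern arbitrary sequences of problems. They are therefore uniform in whatever may vary along the sequence, such as $p$, $q$ or the value of a seed, and we may pass to subsequences. The parameters $\alpha,\theta$ and a small $\gamma>0$ are fixed. Implied constants may depend on them, except in $O(\gamma)$.

We use the following standard facts. Here $\sigma$ is uniform on $\{\pm1\}^k$, with law $\nu_0$.

**(F1)** Suppose the conditional variances of a martingale difference array sum to $s^2+o_P(1)$, for a constant $s$. If its fourth moments sum to $o(1)$, or its terms are uniformly $o(1)$, then its sum converges in law to $N(0,s^2)$ [14].

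**(F2)** If independent $d\times d$ matrices $0\preceq A_i\preceq I$ satisfy $\sum_i\mathbb EA_i=\lambda I$, then $\Pr[\|\sum_iA_i-\lambda I\|_{\rm op}>\delta\lambda]\le2de^{-\delta^2\lambda/3}$ for $0<\delta<1$ [15].

**(F3)** If $f$ is convex and $K$-Lipschitz on $\mathbb R^N$ and $\pi$ is uniform, then $\operatorname{Var}f(a^\pi)\le4K^2\|a\|_\infty^2$. Indeed, the spectral gap of random transpositions [16] bounds the variance by $1/N$ times the sum, over transpositions $(x\,x')$, of the expected squared decrease of $f$. The decrease is at most $2\|a\|_\infty|g_x-g_{x'}|$ for a subgradient $g$.

**(F4)** Call $y$ *$s$-subgaussian* if $\mathbb Ee^{\langle a,y\rangle}\le e^{s^2\|a\|^2/2}$ for all $a$. The vector $\sigma$ is $1$-subgaussian. For independent $s$-subgaussian $y,y'$ and symmetric $A$, comparison with Gaussian vectors gives
$$\mathbb Ee^{y^\top Ay'}\le\det(I-s^4A^2)^{-1/2},\qquad \mathbb Ee^{\sigma^\top A\sigma}\le\det(I-2A)^{-1/2},$$
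when $s^2\|A\|_{\rm op}<1$ and $0\preceq A\prec I/2$, respectively.

**(F5)** For every law $\nu$ and function $f$, $\mathbb E_\nu f\le{\rm KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$. Taking $f$ linear gives $\|\mathbb E_\nu\sigma\|^2\le2\,{\rm KL}(\nu\|\nu_0)$.

## III. The setup: Protocols and information matrices

### A. Communication and testing protocols

Player $i$ passes the sample $X_i$ through a channel $W_i\in\mathcal W_i$ and sends the output $Y_i$. In a *private-coin* protocol, the channels are selected by independent seeds. In a *public-coin* protocol, they are selected by one seed, which the referee also sees. In a *sequentially interactive* protocol, $W_i$ may further depend on $Y_1,\dots,Y_{i-1}$. The $\ell$-bit constraint allows all channels with $L$ outputs.

We say that a class of protocols *attains the shift* $\theta$ if, for every $\alpha$ and every small $\gamma$, it achieves type I and worst-case type II errors at most
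$$\alpha+O(\gamma)+o(1)\qquad\text{and}\qquad\Psi_\alpha\big((1-O(\gamma))\theta\big)+O(\gamma)+o(1).$$
By continuity, its optimal type II error at level $\alpha$ is then at most $\Psi_\alpha(\theta)+o(1)$. Since $\Psi_\alpha(z_\alpha+z_\beta)=\beta$, each of our theorems amounts to identifying the best shift.

### B. Information matrices

For independent random vectors $\xi_1,\dots,\xi_n$, write
$$m_i=\mathbb E\xi_i,\quad\Sigma_i=\mathbb E\xi_i\xi_i^\top,\quad m=\sum_im_i,\quad\Sigma=\sum_i\Sigma_i.$$
Call their law *regular* if
$$\|\xi_i\|\le1,\qquad\sum_i\|m_i\|^2\le\|m\|,\qquad\sum_i\|\Sigma_i\|_F^2\le2\|\Sigma\|_F+\|m\|.$$
Identically distributed vectors of norm at most $1$ are regular.

For a channel $W$, let $\mu$ be the output law under $u$. Define the centered posterior $\phi(y)$ by $\phi(y)_x=W(y|x)/(k\mu(y))-1/k$. Then $\|\phi\|\le1$, $\mathbb E_u\phi=0$ and $H(W)=k\,\mathbb E_u\phi\phi^\top$. Under $p=u+\Delta$,
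$$\Pr[Y=y]=\mu(y)\big(1+k\langle\phi(y),\Delta\rangle\big),\qquad\mathbb E_p\phi=H(W)\Delta.\tag{1}$$

The matrix $H(W)+\mathbf 1\mathbf 1^\top/k$ is symmetric and stochastic, so $0\preceq H(W)\preceq\Pi$. With $L$ outputs, $H(W)$ has rank at most $L-1$. The *$\lambda$-thinning* of $W$ erases the output with probability $1-\lambda$, and its matrix is $\lambda H(W)$. We abbreviate $H_i=H(W_i)$ and $H=\sum_iH_i$.

**Lemma 6.** *For fixed channels and any $p$, the vectors $\phi_i(Y_i)$ are regular.*

*Proof.* As $H_i^2\preceq H_i$ and $\|\Delta\|\le1$, we have $\sum_i\|m_i\|^2\le\Delta^\top H\Delta\le\|m\|$.

For $a\perp\mathbf 1$, Jensen's inequality under the posterior gives $a^\top\Sigma_ia\le a^\top\operatorname{diag}(u+m_i)a$. The range of $\Sigma_i$ is orthogonal to $\mathbf 1$, so
$$\|\Sigma_i\|_F^2\le\operatorname{tr}\Sigma_i/k+\|\Sigma_i\|_F\|m_i\|.$$
Hence $\|\Sigma_i\|_F^2\le2\operatorname{tr}\Sigma_i/k+\|m_i\|^2$. Sum over $i$ and use $\operatorname{tr}\Sigma\le\sqrt k\|\Sigma\|_F$. ∎

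## IV. The referee's test

Let $\xi_1,\dots,\xi_n$ be independent vectors of norm at most $1$, and put
$$U=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle,\qquad V=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle^2.$$
We need a coarse test and a central limit theorem of the kind proved by Hall [13]. Both are established in Appendix A.

**Lemma 7.** *Let $a=100/\gamma$ and $\tau\ge1$. Reject if $U\ge a\tau$ or $V\ge a^2\tau^2$.*

1. *If all $m_i=0$ and $\|\Sigma\|_F\le\tau$, the rejection probability is at most $\gamma$.*
2. *If $\|m\|^2\ge a^2\tau$ and $\sum_i\|m_i\|^2\le\|m\|^2/4$, it is at least $1-\gamma$.*

**Lemma 8.** *Suppose $\tau=\|\Sigma\|_F\to\infty$ and*
$$\|\Sigma\|_{\rm op}=o(\tau),\quad\|m\|^2=O(\tau),\quad\sum_i\|m_i\|^2=o(\tau),\quad\sum_i\|\Sigma_i\|_F^2=o(\tau^2).$$
*Then $(U-\|m\|^2)/(\sqrt2\tau)$ converges in law to $N(0,1)$.*

Together they give a sharp test that requires only regularity of the alternative.

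**Proposition 9.** *Suppose the null law is regular and centered, with second-moment matrices $\Sigma_i^0$ summing to $\Sigma^0$. Suppose $\tau=\|\Sigma^0\|_F\to\infty$ and $\|\Sigma^0\|_{\rm op}=o(\tau)$. There is a test with type I error at most $\alpha+2\gamma+o(1)$ whose type II error is at most $\Psi_\alpha(\theta)+\gamma+o(1)$ under every regular law with*
$$\frac{\|m\|^2}{\sqrt2\,\tau}\ge\theta-o(1).$$

We call the ratio on the left the *signal*.

*Proof.* Reject if $U>\sqrt2\tau z_\alpha$, or if the test of Lemma 7 rejects on the vectors $\xi_i$, or if it rejects on $\psi_i=(\xi_i\xi_i^\top-\Sigma_i^0)/2$. The $\psi_i$ are vectors of norm at most $1$ for the Frobenius inner product.

Under the null, the $\psi_i$ are centered. With $\xi'$ an independent copy of $\xi$, their summed second-moment operator has squared Frobenius norm at most $\sum_{i,j}\mathbb E\langle\xi_i,\xi_j'\rangle^4\le\tau^2$. Lemmas 7 and 8 give the type I bound.

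Under an alternative, let $d=\|\Sigma-\Sigma^0\|_F$. There are three cases.

* If $\|m\|^2\ge a^2\tau$, regularity shows that Lemma 7(2) applies to the $\xi_i$.
* If $\|m\|^2<a^2\tau$ and $d\ge\tau^{3/4}$, regularity gives $\sum_i\|\Sigma_i-\Sigma_i^0\|_F^2=O(\tau+d)=o(d^2)$. Lemma 7(2) then applies to the $\psi_i$.
* Otherwise $\|\Sigma\|_F\sim\tau$ and all hypotheses of Lemma 8 hold. The threshold on $U$ has the required power. ∎

## V. Identity testing protocols

We prove the upper bounds in Theorems 1 and 2. The players first flatten the reference as in [17], replacing each symbol $x$ by a uniformly chosen one of $1+\lfloor\gamma kq_x\rfloor$ copies. They then replace the sample by a uniform symbol with probability $\gamma$.

These steps enlarge the alphabet by a factor at most $1+\gamma$ and multiply distances by $1-\gamma$. At the cost of a factor $1-O(\gamma)$ in the shift, we may thus assume
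$$\gamma/k\le q_x\le2/(\gamma k).$$
In this section $\Delta=p-q$.

### A. Private-coin identity testing

We use the subset channels that underlie the simulation protocol of [1]. Player $i$ has a set $S_i$ of $L-1$ symbols, reports $X_i$ if it lies in $S_i$, and otherwise sends a blank. Let $N_x$ be the number of sets containing $x$.

**Lemma 10.** *Suppose $N_x\sim N$ uniformly on a set $S$, and $N_x=0$ off $S$. If $|S|\to\infty$ and $N\sqrt{|S|}/k\to\infty$, then Proposition 9 applies with signal at least*
$$(1-o(1))\frac{N}{\sqrt{2|S|}}\cdot\frac{\|\Delta_S\|_1^2}{q(S)}.$$

*Proof.* Define $v(X)_x=\sqrt{\gamma/k}\,(\mathbb 1\{X=x\}-q_x)/\sqrt{q_x}$. Its squared norm is $(\gamma/k)(1/q_X-1)\le1$. Let $\xi_i$ be $v(X_i)$ with the coordinates outside $S_i$ set to zero, which the referee can compute.

Let $m_*$ and $\Sigma_*$ be the first and second moments of $v(X)$. Then $\sum_i\|m_i\|^2=\langle m,m_*\rangle\le\|m\|$ and $\sum_i\|\Sigma_i\|_F^2=\operatorname{tr}(\Sigma\Sigma_*)\le\|\Sigma\|_F$. So the law is regular.

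Under the null, $\Sigma^0=(\gamma/k)(\operatorname{diag}(N_x)-E)$, where $E\succeq0$ has trace $\sum_xN_xq_x=O(N)$. Therefore $\tau\sim\gamma N\sqrt{|S|}/k$ and $\|\Sigma^0\|_{\rm op}=o(\tau)$. Finally,
$$\|m\|^2=\frac\gamma k\sum_{x\in S}\frac{N_x^2\Delta_x^2}{q_x},$$
and Cauchy–Schwarz gives the claim. ∎

*Proof of the upper bound in Theorem 2.* Let $2\sqrt2\varepsilon^2n(L-1)/k^{3/2}\to\theta>0$. Take the $S_i$ to be consecutive intervals wrapping around $[k]$. Every $N_x$ is within $1$ of $N=n(L-1)/k\asymp\sqrt k/\varepsilon^2$. Lemma 10 with $S=[k]$ gives signal at least $(1-o(1))4\varepsilon^2N/\sqrt{2k}\to\theta$. ∎

### B. Public-coin identity testing

With shared randomness, the players can all use one random set. Such a set may miss a sparse perturbation, so some players will instead use a random hash, as in [1].

**Lemma 11.** *Let $n_0$ players send $h(X_i)$ for a common uniformly random map $h:[k]\to[L]$. Suppose $L\to\infty$ and $n_0/\sqrt L\to\infty$, and put $\kappa^2=1/L+\|q\|^2$. For each $p$, with probability $1-o(1)$ over $h$, Proposition 9 applies with signal $(1+o(1))n_0\|\Delta\|^2/(\sqrt2\kappa)$.*

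*Proof.* Let $\bar a\in\mathbb R^L$ denote the image of $a\in\mathbb R^k$ under $h$. Collision indicators of distinct pairs are pairwise independent. Hence $\|\bar a\|^2$ has mean $(1-1/L)\|a\|^2+(\sum_xa_x)^2/L$ and variance at most $2\|a\|^4/L$. It follows that $\|\bar\Delta\|\sim\|\Delta\|$ and $\|\bar q\|\sim\kappa$ in probability.

Each $\bar q_y$ has mean $1/L$ and is a sum of independent nonnegative terms of size $O(1/L)$. Its third moment is thus $O(L^{-3})$, so $\|\bar q\|_\infty=O_P(L^{-2/3})=o_P(\kappa)$.

Take $\xi_i=(e_{Y_i}-\bar q)/\sqrt2$. Then $\Sigma^0=\frac{n_0}2(\operatorname{diag}\bar q-\bar q\bar q^\top)$, so $\tau\sim n_0\kappa/2\to\infty$ and $\|\Sigma^0\|_{\rm op}=o(\tau)$. Also $\|m\|^2=n_0^2\|\bar\Delta\|^2/2$. ∎

**Algorithm 1: Public-coin identity testing.**

1. Draw a uniform map $h:[k]\to[L]$ and a uniform set $S$ of size $L-1$.
2. The first $n_0=\lceil\gamma n\rceil$ players send $h(X_i)$. The others use the subset channel for $S$.
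3. Apply Proposition 9 to the first group at level $\gamma$, and to the second at level $\alpha$. Reject if either test rejects.

*Proof of the upper bound in Theorem 1.* Let $2\sqrt2\varepsilon^2n\sqrt L/k\to\theta>0$. Lemmas 10 and 11 apply, and the type I error is at most $\alpha+5\gamma+o(1)$.

We have $\kappa^2\le3/(\gamma L)$. If $\|\Delta\|^2\ge B\varepsilon^2/k$, the first group therefore has signal at least $B\theta\gamma^{3/2}/7-o(1)$. Choose the constant $B$ so that this exceeds $2z_\gamma$. The type II error is then at most $2\gamma+o(1)$.

Otherwise, $\|\Delta_S\|_1$ has mean at least $2\varepsilon(L-1)/k$ and variance at most $L\|\Delta\|^2/k=O(L\varepsilon^2/k^2)$. Likewise, $q(S)$ has mean $(L-1)/k$ and variance $O(L/k^2)$. By Chebyshev's inequality and Lemma 10, the second group has signal at least
$$(1-o_P(1))\frac{(1-\gamma)n}{\sqrt{2L}}\cdot\frac{4\varepsilon^2L}{k}=(1-\gamma)\theta-o_P(1).\qquad∎$$

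**Remark 1.** If $L\to\infty$ and $L=o(k)$, then $\kappa^2\sim1/L$. Lemma 11 with $n_0=n$ then gives the upper bound of Theorem 1 on its own, even for fixed $\varepsilon$.

## VI. Optimality of the protocols

From now on $q=u$. Let $P$ be the law of the messages under $u$. Let $Q$ be their law under a random $p$ that is $\varepsilon$-far from $u$ with probability $1-o(1)$. For fixed $t>0$, any test with errors $\alpha,\beta$ satisfies
$$t\alpha+\beta+o(1)\ge\mathcal R_t(P,Q):=\int\min(t\,dP,dQ).$$
Write $\mathcal R_t(\theta)$ for this quantity for $N(0,1)$ and $N(\theta,1)$. It is continuous and nonincreasing in $\theta$, and $\Psi_\alpha(\theta)=\sup_t(\mathcal R_t(\theta)-t\alpha)$ by the Neyman–Pearson lemma.

It therefore suffices to bound $\mathcal R_t(P,Q)$ from below. If the prior on $p$ does not depend on the public seed, we may do so for each value of the seed and average. Throughout, $\eta=2(1+\gamma)\varepsilon$.

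### A. A Gaussian limit for fixed channels

**Lemma 12.** *Fix channels $W_1,\dots,W_n$ and a symmetric matrix $M$ with $\|M\|_{\rm op}=O(1)$. Let $w=\mathbb E[\sigma\mid R]$ for some function $R$ of $\sigma$, and put*
$$y=\sigma-w,\qquad\Delta=\frac\eta k\Pi My,\qquad A=\frac{\eta^2}kMHM.$$
*Suppose $k\|\Delta\|_\infty\to0$ uniformly in $\sigma$, $\|A\|_{\rm op}^2(1+\mathbb E\|w\|^2)\to0$, and $\|A\|_F\to\sqrt2\theta<\infty$. Then the prior $p=u+\Delta$ gives $\mathcal R_t(P,Q)\to\mathcal R_t(\theta)$.*

*Proof.* As in small subgraph conditioning [18], we show that one statistic accounts for the whole second moment of $\Lambda=dQ/dP$. By (1), with primes denoting independent copies,
$$\mathbb E_P\Lambda^2=\mathbb E\prod_i(1+k\Delta^\top H_i\Delta')\le\mathbb Ee^{y^\top Ay'}.$$

The difference $\sigma^\top A\sigma'-y^\top Ay'=w^\top Ay'+\sigma^\top Aw'$ tends to zero in $L^2$, since $\mathbb Eyy^\top\preceq I$ and $\mathbb E\|Aw\|^2\to0$. Jensen's inequality shows that $w$ is $1$-subgaussian, so $y$ is $2$-subgaussian. By (F4), both $e^{y^\top Ay'}$ and $e^{\sigma^\top A\sigma'}$ are bounded in $L^2$. Their means therefore differ by $o(1)$, and
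$$\mathbb E_P\Lambda^2\le\det(I-A^2)^{-1/2}+o(1)=e^{\theta^2}+o(1).\tag{2}$$
If $\theta=0$, then $\Lambda\to1$ in $L^2$ and we are done.

Let $\theta>0$ and $\xi_i=M\phi_i(Y_i)$. These vectors have bounded norm, which suffices for Lemma 8 after rescaling. Under $P$ we have $\Sigma^0=A/\eta^2$, so $\tau=\|A\|_F/\eta^2\to\infty$ and $\|\Sigma^0\|_{\rm op}=o(\tau)$. Moreover,
$$\sum_i\|\Sigma_i^0\|_F^2\le\frac{\|M\|_{\rm op}^2}k\operatorname{tr}\Sigma^0=O(\tau).$$

Given $\sigma$, each $\Sigma_i$ lies between $(1\pm k\|\Delta\|_\infty)\Sigma_i^0$. Also $m=Ay/\eta$ and $\sum_i\|m_i\|^2\le\|M\|_{\rm op}^2\,y^\top Ay/k=o(1)$. The variable $\|A\sigma\|^2$ has mean $\|A\|_F^2$ and variance at most $2\|A^2\|_F^2\to0$. Hence $\|m\|^2/(\sqrt2\tau)\to\theta$ in probability over $\sigma$. By Lemma 8, $\tilde U=U/(\sqrt2\tau)$ converges to $N(0,1)$ under $P$ and to $N(\theta,1)$ under $Q$.

Let $g(s)=e^{\theta s-\theta^2/2}$, $g_K=g\wedge K$ and $Z\sim N(0,1)$. Expanding the square and using (2),
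$$\limsup\mathbb E_P\big(\Lambda-g_K(\tilde U)\big)^2\le\mathbb E\big(g(Z)-g_K(Z)\big)^2.$$
Letting $K\to\infty$ gives $\mathbb E_P[t\wedge\Lambda]\to\mathbb E[t\wedge g(Z)]$. ∎

*Proof of the public-coin lower bound in Theorem 3.* We may assume $2\sqrt2\varepsilon^2\mathsf F/k\to\theta<\infty$. Take $M=I$ and $w=0$. Since $\|\Pi\sigma\|_1\ge\sigma^\top\Pi\sigma=k-O_P(1)$, the alternative is $\varepsilon$-far with probability $1-o(1)$. For every seed, $\|A\|_{\rm op}\le\eta^2\mathsf S/k\to0$ and $\|A\|_F\le\sqrt2(1+\gamma)^2\theta+o(1)$. Apply Lemma 12 along subsequences and let $\gamma\to0$. ∎

### B. Private-coin protocols

As in [2], the perturbation should be small in the directions that the channels see well. We keep it bounded by conditioning on a rounding of small entropy, an idea from discrepancy theory [19].

*Proof of the private-coin lower bounds in Theorems 2 and 3.* Assume $\mathsf T>0$ and $2\sqrt2\varepsilon^2\mathsf T/k^{3/2}\to\theta<\infty$, the other cases being trivial. For $\ell$-bit messages, $\mathsf T\le n(L-1)$. Reveal each private seed to the referee. The resulting channels are fixed, and their matrices are averages over the seeds, so $\operatorname{tr}H\le\mathsf T$. Set
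$$M=(kH/\mathsf T+\gamma I)^{-1/2}.$$
Then $\|M\|_{\rm op}\le\gamma^{-1/2}$, and $\operatorname{tr}M\ge k/\sqrt{1+\gamma}$ by convexity. Also $A\preceq(\eta^2\mathsf T/k^2)I$, so
$$\|A\|_{\rm op}=O(k^{-1/2}),\qquad\|A\|_F\le\sqrt2(1+\gamma)^2\theta+o(1).$$

Let $R$ be $\sqrt\eta M\sigma$ with each coordinate rounded to the nearest integer. The vectors $M\sigma$ and $Mw$ lie in a common box of side $\eta^{-1/2}$. Thus $k\|\Delta\|_\infty\le2\sqrt\eta\to0$.

Each $R_x$ is an integer with $\mathbb E|R_x|\le2\sqrt{\eta/\gamma}\to0$, so its entropy tends to zero uniformly in $x$. By (F5) and subadditivity of entropy, $\mathbb E\|w\|^2\le2I(\sigma;R)=o(k)$. The hypotheses of Lemma 12 therefore hold along subsequences.

Finally, $\sigma^\top\Pi M\sigma$ has mean $\operatorname{tr}M-O(1)$ and variance $O(k)$. Hence
$$\|\Pi My\|_1\ge\sigma^\top\Pi M\sigma-\sqrt k\,\|M\|_{\rm op}\|w\|\ge\frac{k}{\sqrt{1+\gamma}}-o_P(k).$$
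So $p$ is $\varepsilon$-far with probability $1-o(1)$. Apply Lemma 12 and let $\gamma\to0$. ∎

### C. Interactive protocols

*Proof of the lower bound in Theorem 1.* Let $2\sqrt2\varepsilon^2n\sqrt L/k\to\theta\in(0,\infty)$. Fix the public seed, and use $\Delta=(\eta/k)\Pi\sigma$ again. With $b=\eta^2/k$,
$$nb\to0,\qquad nbL\to\infty,\qquad n^2b^2L/2\to(1+\gamma)^4\theta^2.$$
Let $\Lambda_i(\sigma)$ be the likelihood ratio of the first $i$ messages given $\sigma$, and $\Lambda_i$ its prior average. Let $J_i$ be the divergence of the posterior of $\sigma$ from the prior after these messages. Expectations are under the joint law of $\sigma$ and the messages, so $\mathbb EJ_i\le\mathcal I:=I(\sigma;Y_1,\dots,Y_n)$.

We use twice the following consequence of Taylor's formula:

$(\ast)$ If a likelihood ratio $1+\zeta$ has $\zeta$ uniformly $o(1)$ and null second moment $\mathbb E_0\zeta^2=v$, then under the alternative $\ln(1+\zeta)$ has mean $(\frac12+o(1))v$ and variance $(1+o(1))v$.

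By (1), this applies to $\Lambda_i(\sigma)/\Lambda_{i-1}(\sigma)$, given $\sigma$ and the past, with $v=b\,\sigma^\top H_i\sigma$.

*Step 1: information per message.* By (F4), every fixed $\ell$-bit channel satisfies
$$\mathbb E_{\nu_0}e^{\lambda\sigma^\top H(W)\sigma}\le(1-2\lambda)^{-L/2}\le e^{\lambda(1+\gamma)L}$$
for a small $\lambda=\lambda(\gamma)>0$. Put $D_i=(\sigma^\top H_i\sigma-(1+\gamma)L)_+$. Applying (F5) to the posterior after $i-1$ messages gives $\mathbb ED_i\le(\mathcal I+\ln2)/\lambda$. Consequently,
$$\mathcal I\le\mathbb E\ln\Lambda_n(\sigma)\le nb\big((1+\gamma)L+(\mathcal I+\ln2)/\lambda\big).$$
Since $nb\to0$, we get $\mathcal I=O(nbL)=o(L)$. Thus $\mathbb ED_i=o(L)$ uniformly in $i$.

*Step 2: the posterior.* By $(\ast)$, $\ln\Lambda_i(\sigma)$ is at most
$$\Big(\frac12+o(1)\Big)b\Big((1+\gamma)iL+\sum_{j\le i}D_j\Big)$$
plus a centered martingale of variance $O(nbL)$. Bayes' rule gives $J_i=\mathbb E[\ln\Lambda_i(\sigma)\mid Y_1,\dots,Y_i]-\ln\Lambda_i$, and $\mathbb E(-\ln\Lambda_i)_+\le\mathbb E\Lambda_i^{-1}=1$. Since $nbL\to\infty$, Jensen's inequality yields, uniformly in $i$,
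$$\mathbb E\Big(J_i-\frac{1+\gamma}2\,ibL\Big)_+=o(nbL).\tag{3}$$

*Step 3: quadratic variation.* Let $\bar\sigma_i$ be the posterior mean. Then $\Lambda_i/\Lambda_{i-1}=1+\eta\langle\phi_i(Y_i),\bar\sigma_{i-1}\rangle$. So $(\ast)$ applies, given the past messages, with
$$v_i=b\,\bar\sigma_{i-1}^\top H_i\bar\sigma_{i-1}\le2bJ_{i-1},$$
where we used (F5). Summing and using (3), we get $\sum_iv_i\le\bar\theta^2+o_Q(1)$, where $\bar\theta^2=(1+\gamma)^5\theta^2$.

*Step 4: Gaussian comparison.* Give the referee $n$ additional signs, independent given the messages. They are fair under $P$, and have mean $\sqrt{(\bar\theta^2-\sum_iv_i)_+/n}$ under $Q$. This can only decrease $\mathcal R_t$.

In the extended experiment, the log-likelihood increments are uniformly $o(1)$, and their parameters $v$ sum to $\bar\theta^2+o_Q(1)$. By $(\ast)$ and (F1), the log-likelihood ratio $\ln\Lambda$ converges under $Q$ to $N(\bar\theta^2/2,\bar\theta^2)$. Hence $\mathcal R_t=\mathbb E_Q[1\wedge(t/\Lambda)]\to\mathcal R_t(\bar\theta)$. Let $\gamma\to0$. ∎

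**Remark 2.** For the same prior and small $\varepsilon$, convexity and the chain rule give ${\rm KL}(P\|Q)\le nbL$, because under $P$ the messages do not depend on $\sigma$. For fixed $\ell$ and $\alpha$, small $\beta$ and large $k$, this forces $n=\Omega(k\ln(1/\beta)/(L\varepsilon^2))$. Since $z_\beta=O(\sqrt{\ln(1/\beta)})$, the formula of Theorem 1 cannot hold for all $\beta$ at fixed $\ell$.

## VII. Uniformity testing under general constraints

A general channel may be sensitive to only a few input symbols, and then one relabeling can miss a sparse perturbation. The next result, proved in Appendix B, handles such perturbations.

**Proposition 13.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $W_1,\dots,W_n$ be channels, $F=\|H\|_F$, $r_0\in[k]$ and $\varepsilon_0>0$. Suppose*
$$F\ge Ck,\qquad F\ge Cr_0/\varepsilon_0^2,\qquad F^2/\|H\|_{\rm op}\ge Ck/\varepsilon_0^2.$$
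*There is a public-coin protocol, in which player $i$ applies $W_i$ to a relabeled sample, with both errors at most $\gamma$ for testing $u$ against every $p=u+\Delta$ whose $r_0$ largest values $|\Delta_x|$ sum to at least $\varepsilon_0$.*

*Proof of the upper bounds in Theorem 3.* For fixed channels, take $\xi_i=\phi_i(Y_i)$. These vectors are regular by Lemma 6, and $\Sigma^0=H/k$. Their signal is
$$\frac{k\|H\Delta\|^2}{\sqrt2\,\|H\|_F}.\tag{4}$$
A zero shift is trivially attained, so fix $0<\theta<\infty$.

*Private coins.* Suppose $2\sqrt2\varepsilon^2\mathsf T/k^{3/2}\ge\theta-o(1)$. Choose channels with total trace asymptotic to $\mathsf T$, and permute their inputs independently and uniformly. Then $\mathbb EH=\lambda\Pi$ with $\lambda\sim\mathsf T/k\gg\ln k$. By (F2) on $\mathbf 1^\perp$, some fixed permutations give $\|H-\lambda\Pi\|_{\rm op}=o(\lambda)$. Now $\tau\sim\lambda/\sqrt k\to\infty$, Proposition 9 applies, and (4) is at least $\theta-o(1)$.

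*Public coins.* Suppose $2\sqrt2\varepsilon^2\mathsf F/k\ge\theta-o(1)$, and choose channels with $F=\|H\|_F\sim\mathsf F$. Assign each player independently to an auxiliary test with probability $\gamma$, and otherwise to the main test. Each test treats the other's players as erased, so their matrices are $\gamma H$ and $(1-\gamma)H$. The referee rejects if either test does.

The auxiliary test is Proposition 13 with $\varepsilon_0=\gamma\varepsilon$ and $r_0=\lceil\delta k\rceil$. For a small enough constant $\delta\le\gamma^2$, its hypotheses eventually hold, since $F=\Omega(k/\varepsilon^2)$ and $F/\|H\|_{\rm op}\to\infty$. The main test uses one common uniform relabeling $\pi$ and Proposition 9.

It remains to treat $\Delta$ whose $r_0$ largest entries have absolute sum less than $\gamma\varepsilon$. Let $a$ consist of the remaining entries, with their mean subtracted. Then $\|a\|_1\ge2(1-\gamma)\varepsilon$ and $\|a\|_\infty=O(\varepsilon/k)$.

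Condition on where $\pi$ sends the $r_0$ largest entries. Let $H_J$ consist of the columns of $H$ at the other positions. By Markov's inequality, $\|H_J\|_F^2\ge(1-\gamma)F^2$ with probability at least $1-2\gamma$. We can write $H\Delta^\pi=a_0+H_Ja^\pi$, where $a_0$ is fixed and $a^\pi$ is a uniform rearrangement of $a$. On this event,
$$\mathbb E\|H\Delta^\pi\|^2\ge\frac{\|a\|^2}{k-r_0-1}\big(\|H_J\|_F^2-\|H\|_{\rm op}^2\big)\ge\big((1-\gamma)^3-o(1)\big)\frac{4\varepsilon^2F^2}{k^2}.$$
By (F3), the variance of $\|H\Delta^\pi\|$ is $O(\varepsilon^2\|H\|_{\rm op}^2/k^2)=o(\varepsilon^2F^2/k^2)$. By (4) with $(1-\gamma)H$ in place of $H$, the main test has signal at least $(1-\gamma)^4\theta-o_P(1)$. ∎

*Proof of Corollary 4.* We have $\operatorname{tr}H_i\le2^{\ell_i}-1$ and $\operatorname{tr}(H_iH_j)\le\operatorname{tr}H_i\wedge\operatorname{tr}H_j$. For a channel that reports a cell of a partition, $H(W)$ is the projection onto the mean-zero vectors constant on cells. Nested partitions with $2^{\ell_i}$ cells therefore attain all these bounds. ∎

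*Proof of Corollary 5.* The trace of $H(W)$ is the average over $y$ of the variance, under $u$, of the function $x\mapsto W(y|x)/\mu(y)$. This function has mean $1$. Privacy confines it to an interval $[a,e^\rho a]$, so its variance is at most $(1-a)(e^\rho a-1)\le\sinh^2(\rho/2)$.

The subset-selection channel [21] outputs a set $S$ of size $\lceil k/(e^\rho+1)\rceil$ with probability proportional to $e^{\rho\mathbb 1\{x\in S\}}$. It attains this value as $k\to\infty$. ∎

## Appendix

### A. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Put $s^2=\mathbb EV=\sum_{i\ne j}\operatorname{tr}(\Sigma_i\Sigma_j)$. In part 1, $s\le\tau$ and $\mathbb EU^2=2s^2$, so the rejection probability is at most $3/a^2$.

For part 2, note that $\Sigma$ has the same operator norm as the block matrix $(\Sigma_i^{1/2}\Sigma_j^{1/2})_{i,j}$. Its diagonal blocks have norm at most $1$, and the rest has Frobenius norm $s$. Hence $\|\Sigma\|_{\rm op}\le1+s$.

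For a symmetric kernel $g$, the Hoeffding decomposition gives
$$\operatorname{Var}\sum_{i\ne j}g(\xi_i,\xi_j)\le4\sum_i\mathbb E\Big(\sum_{j\ne i}\mathbb E[g(\xi_i,\xi_j)\mid\xi_i]\Big)^2+2\sum_{i\ne j}\mathbb Eg(\xi_i,\xi_j)^2.$$
For $V$, the inner sums lie in $[0,1+s]$ and their means add up to $s^2$. For $U$, they equal $\langle\xi_i,m-m_i\rangle$. Therefore
$$\operatorname{Var}V\le(6+4s)s^2,\qquad\operatorname{Var}U\le(10+8s)\|m\|^2+2s^2.$$

If $s\ge2a\tau$, Chebyshev's inequality gives $\Pr[V<a^2\tau^2]\le9/a$. Otherwise $\operatorname{Var}U\le17a\tau\|m\|^2$. Since $\mathbb EU-a\tau\ge\|m\|^2/2$, we then get $\Pr[U<a\tau]\le68/a$. ∎

*Proof of Lemma 8.* Let $\zeta_i=\xi_i-m_i$ have covariance $C_i\preceq\Sigma_i$. Put $C=\sum_iC_i$ and $C_{>j}=\sum_{i>j}C_i$. Since $\|\Sigma-C\|_F\le\sum_i\|m_i\|^2$, we have $\|C\|_F\sim\tau$. Write
$$U-\|m\|^2=-\sum_i\|m_i\|^2+2\sum_i\langle\zeta_i,m-m_i\rangle+2\sum_j\Big\langle\zeta_j,\sum_{i<j}\zeta_i\Big\rangle.$$
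The first term is $o(\tau)$. The second is centered, with variance at most $8\|\Sigma\|_{\rm op}\|m\|^2+8\sum_i\|m_i\|^2=o(\tau^2)$.

The third is a martingale whose conditional variances sum to
$$4\sum_j\zeta_j^\top C_{>j}\zeta_j+8\sum_{i<j}\zeta_i^\top C_{>j}\zeta_j.$$
This has mean $2(\|C\|_F^2-\sum_i\|C_i\|_F^2)\sim2\tau^2$. The first sum has independent terms in $[0,4\|C\|_{\rm op}]$, so its variance is $O(\|C\|_{\rm op}\tau^2)$. The second has orthogonal centered terms, with total variance at most
$$\sum_j\operatorname{tr}(C_jC_{>j}CC_{>j})\le\|C\|_{\rm op}^2\sum_j\operatorname{tr}(C_jC_{>j})=o(\tau^4).$$
Finally, conditioning on $\zeta_j$ gives
$$\sum_j\mathbb E\Big\langle\zeta_j,\sum_{i<j}\zeta_i\Big\rangle^4\le\sum_j\mathbb E\big[3(\zeta_j^\top C\zeta_j)^2+16\,\zeta_j^\top C\zeta_j\big]\le(12\|C\|_{\rm op}+16)\tau^2=o(\tau^4).$$
Apply (F1). ∎

### B. Proof of Proposition 13

We show that a random relabeling either produces a large quadratic signal or lowers the mean of a nonnegative statistic.

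**Lemma 14.** *There are an absolute constant $c>0$ and functions $h_i\ge0$ of $Y_i$, depending only on the channels, such that*
$$v:=\sum_i\mathbb E_uh_i^2\ge\frac{F^2}{4k\|H\|_{\rm op}}$$
*and the following holds. For $p$ as in Proposition 13 and uniform $\pi$, let $D=\sum_i(\mathbb E_uh_i-\mathbb E_{p^\pi}h_i)$. Then*
$$\mathbb ED_+\ge c\,\varepsilon_0v\qquad\text{or}\qquad\Pr\Big[\|H\Delta^\pi\|^2\ge\frac{cF^2\varepsilon_0^2}{kr_0}\Big]\ge c.$$

*Proof.* Let $K=\lfloor k/2\rfloor$. For uniform distinct $x,x'$, we have $\mathbb E\|H(e_x-e_{x'})\|^2=2F^2/(k-1)$. So there are $K$ disjoint pairs of inputs whose difference vectors $g_j$ satisfy $G^2:=\sum_j\|Hg_j\|^2\ge F^2$.

Sort the weights $w_j=\|Hg_j\|^2/G^2$ in decreasing order, and let $s$ be least with $\sum_{j\le s}w_j\ge1/2$. Then $\sum_{j\ge s}w_j\ge1/2$, and $w_j\le1/s$ for $j\ge s$. Put $r=\lceil K/(2s)\rceil$.

Take $h_i=\langle\phi_i,z\rangle_+$ with $z=\sum_{j\le s}\pm g_j$. Over uniform signs, the mean of $v$ is $\frac1{2k}\sum_{j\le s}g_j^\top Hg_j\ge F^2/(4k\|H\|_{\rm op})$. Fix signs achieving at least the mean. By (1), $D=-\langle a,\Delta^\pi\rangle$ with $a=k\sum_i\mathbb E_u[h_i\phi_i]$. Moreover,
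$$\sum_{j\le s}|\langle a,g_j\rangle|\ge\langle a,z\rangle=kv.$$

Generate $\pi$ in three steps. First choose a uniform matching of the symbols into $K$ pairs. Let $d_1\ge\dots\ge d_K$ be the absolute differences of $\Delta$ within pairs, and set $d_i=0$ for $i>K$. Next assign these pairs to the input pairs by a uniform permutation $\omega$. Finally orient them by uniform signs $\sigma_j$. Then
$$\Delta^\pi=\Delta_0+\frac12\sum_j\sigma_jd_{\omega(j)}g_j,$$
where $\Delta_0$ does not depend on the signs.

Let $E$ index the $r_0$ largest $|\Delta_x|$. For $x\in E$, let $\delta_x$ be the absolute difference with its partner, or $0$ if $x$ is unmatched. Each other symbol is the partner with probability at least $1/k$, and $\Delta$ sums to zero, so $\mathbb E\delta_x\ge|\Delta_x|$. Also $\sum_{x\in E}\delta_x\le2\|\Delta_E\|_1$. With probability at least $1/3$, therefore, $\sum_{x\in E}\delta_x\ge\varepsilon_0/2$, and then $\sum_{i\le r_0}d_i\ge\varepsilon_0/4$. One of the following cases thus has probability at least $1/6$. We condition on a matching in that case.

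*Case 1: $\sum_{i\le r}d_i\ge\varepsilon_0/8$.* For $j\le s$ and $i\le r$, consider the event that $\omega(j)=i$ and no other $j'\le s$ has $\omega(j')\le r$. These events are disjoint. Each has probability at least $1/(2K)$, by a union bound and the choice of $r$. On this event, averaging over $\sigma_j$ shows that $|D|$ has conditional mean at least $d_i|\langle a,g_j\rangle|/2$. Summing gives $\mathbb E|D|\ge\varepsilon_0v/16$ given the matching. Unconditionally $\mathbb ED=0$, so $\mathbb ED_+\ge\varepsilon_0v/192$.

*Case 2: $\sum_{i\le r}d_i<\varepsilon_0/8\le\sum_{r<i\le r_0}d_i$.* Put
$$Z=\sum_{j\ge s}w_jd_{\omega(j)}\mathbb 1\{r<\omega(j)\le r_0\}.$$
Then $\mathbb EZ\ge\varepsilon_0/(16K)$, and each term is at most $\varepsilon_0/(8rs)\le4\mathbb EZ$. Distinct terms have nonpositive covariance, so $\mathbb EZ^2\le5(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\varepsilon_0/(32K)$ with probability at least $1/20$.

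By Markov's inequality, $\sum_jw_j\mathbb 1\{\omega(j)\le r_0\}\le40r_0/K$ with probability at least $39/40$. When both events hold, Cauchy–Schwarz gives $\sum_jw_jd_{\omega(j)}^2=\Omega(\varepsilon_0^2/(kr_0))$.

Fix such an $\omega$ and let $X=\frac12\sum_j\sigma_jd_{\omega(j)}Hg_j$. Then $\mathbb E\|X\|^2=\Omega(F^2\varepsilon_0^2/(kr_0))$ and $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By Paley–Zygmund and the symmetry of $X$, we have $\|H\Delta_0+X\|^2\ge\mathbb E\|X\|^2/4$ with probability at least $3/32$. ∎

A drop in a nonnegative statistic can be detected without any bound on its variance under the alternative.

**Lemma 15.** *Let $h_i\ge0$ be independent, with null means $\bar h_i$ and null second moments summing to at most $v$. For $t>0$, there is a test with both errors at most $e^{-t^2/(32v)}$ against all product laws with $\sum_i\mathbb Eh_i\le\sum_i\bar h_i-t$.*

*Proof.* Let $\lambda=t/(8v)$ and discard the indices with $\lambda\bar h_i>1/2$. Their null means sum to at most $2\lambda v=t/4$. Let $\Gamma$ be the product of $1+\lambda(h_i-\bar h_i)$ over the other indices.

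Under an alternative, $\mathbb E\Gamma\le e^{-3\lambda t/4}$. Under the null, $\mathbb E\Gamma^{-1}\le e^{2\lambda^2v}=e^{\lambda t/4}$, because $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$. Reject when $\Gamma\le e^{-\lambda t/2}$, and apply Markov's inequality. ∎

*Proof of Proposition 13.* The size of the drop is unknown, so we try all scales, following Levin's work-investment strategy [20]. Let $t_j=8^jc\,\varepsilon_0v/2$ for $j\ge0$. If $\mathbb ED_+\ge2t_0$, then
$$\Pr[D\ge t_j]\ge16^{-j-1}\quad\text{for some }j.\tag{5}$$
Otherwise $\mathbb ED_+\le t_0+\sum_jt_{j+1}\Pr[D\ge t_j]<2t_0$. Only the finitely many $j$ with $t_j\le\sum_i\mathbb E_uh_i$ can occur.

Let $N=\lceil(16\vee c^{-1})\ln(2/\gamma)\rceil$. Form $N$ *quadratic* groups of rate $1/(2N)$. For each relevant $j$, also form $16^jN$ *level-$j$* groups of rate $32^{-j}/(4N)$. The rates sum to at most $1$. Using public coins, assign each player independently to at most one group, with these probabilities. Each group has its own independent uniform relabeling.

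A group of rate $\lambda$ sees the $\lambda$-thinnings of all $n$ channels. A quadratic group applies Lemma 7 to the vectors $\phi_i$, with $\tau=\lambda F/k$ and error $\gamma/(2N)$. A level-$j$ group applies Lemma 15 with parameters $\lambda v$ and $\lambda t_j$, setting $h_i=0$ on erasures. Its errors are at most $e^{-2^jB}$, where $B=c^2\varepsilon_0^2v/(512N)$. The referee rejects if any group does.

The first hypothesis gives $\tau\ge1$, and the third makes $B$ as large as desired. For large $C$, the type I error is therefore at most $\gamma/2+\sum_j16^jNe^{-2^jB}\le\gamma$.

Fix an alternative. If the first conclusion of Lemma 14 holds, then by (5), with probability at least $1-\gamma/2$, some level-$j$ group has $D\ge t_j$. If the second holds, then with the same probability some quadratic group has
$$\|m\|^2\ge\frac{c\lambda^2F^2\varepsilon_0^2}{kr_0}\ge c\lambda C\tau.$$
For large $C$, this meets the hypothesis of Lemma 7(2), in view of Lemma 6. In either case, the first such group is determined by the relabelings alone, and it rejects with conditional probability at least $1-\gamma/2$. ∎
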